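# DEFINABLE LIPSCHITZ FUNCTIONS ARE DIFFERENCES OF DEFINABLE CONVEX FUNCTIONS, WITH APPLICATIONS TO SEMI-INFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a semialgebraic function on an open convex set is locally Lipschitz if and only if it is the difference of two convex semialgebraic functions. The same holds for functions definable in any o-minimal structure on the real field. The proof is an induction on the dimension. It also shows that, for every bounded definable map $a$, the matrix $(Da^\top Da)^{1/2}$ is dominated almost everywhere by the Hessian of a Lipschitz convex definable function.

We apply this to generalized semi-infinite problems with definable $C^1$ data and nonempty, locally bounded index sets, assuming the Mangasarian–Fromovitz constraint qualification at the lower level solutions. The lower level optimal value functions are then globally differences of convex functions, and the problem can be lifted to a standard semi-infinite problem with convex lower level problems. Neither the reduction ansatz nor convexity of the original lower level is needed. For nonconvex lower levels, an example shows that $C^\infty$ smoothness cannot replace definability.

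**Key words.** generalized semi-infinite optimization, difference of convex functions, optimal value function, o-minimal structure, reduction ansatz, optimality condition

**AMS subject classifications.** 90C34, 90C26, 90C31, 26B25, 03C64

**1. Introduction.** This article concerns the structure of the constraints in generalized semi-infinite optimization problems

$$GSIP:\quad \text{minimize } f(x)\quad\text{subject to } x\in M,$$

where

$$M=\{x\in\mathbb R^n\mid g_j(x,y)\le 0\ \text{ for all } y\in Y(x),\ j\in J\},$$

$$Y(x)=\{y\in\mathbb R^m\mid v_\ell(x,y)\le 0,\ \ell\in L\}.$$

The sets $J$ and $L$ are finite, and all defining functions are continuously differentiable. The feasible set is described by the finitely many inequalities $\varphi_j(x)\le0$, where $\varphi_j(x)=\sup_{y\in Y(x)}g_j(x,y)$. Theory and methods for *GSIP* therefore depend on what kind of functions the $\varphi_j$ are.

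The classical answer is the reduction ansatz. If all lower level solutions are nondegenerate, then $\varphi_j$ is locally a maximum of finitely many smooth functions. Stein and Still [23] base the convergence analysis of their interior point method on this description, and the method itself requires convex lower level problems. They end by discussing both restrictions. For Newton-type methods, strict complementarity was later removed in [24]. However, lower level nondegeneracy at all $x$ cannot in general be restored by a small perturbation of the data [14]. Without it, $\varphi_j$ may be neither convex nor concave up to a smooth term, not even piecewise (see section 5.2). Recent work on the difficulty of such functions in the linear case includes [4].

One is thus led to ask whether $\varphi_j$ is at least a *DC function*, that is, a difference of two convex functions. This is known in special situations. For a fixed compact index set and $C^2$ data, $\varphi_j$ is locally a convex function minus a quadratic [21, Theorem 10.33]. If the lower level is jointly convex in $(x,y)$, then $\varphi_j$ is concave, a structure exploited for bilevel programs in [26]. Certain quadratic programs with parameters in the linear term and the right-hand side are treated in [18].

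We show that for polynomial data, and much more generally, the only obstruction is the obvious one:

> *A function on an open convex set that is definable in an o-minimal structure is locally Lipschitz if and only if it is the difference of two convex functions definable in the same structure.*

This is Theorem 3.7. Locally Lipschitz definable functions were known to be semismooth [3], and DC decompositions of polynomials are studied in [1]. General accounts of DC functions, with Lipschitz counterexamples, are [2, 13, 25]. To our knowledge the theorem is new even for semialgebraic functions, and even if the two convex parts are not required to be semialgebraic.

For a definable *GSIP* satisfying Assumptions 1 and 2 below, the theorem replaces the local reduction to finitely many smooth functions by a global reduction to finitely many convex ones. Every closed set can be described by some DC inequality, so the content here is that the optimal value functions themselves are decomposed. Their directional derivatives are retained, and this yields a multiplier rule equivalent to the primal first order condition. The results are structural, and we give no bound on the cost of finding a decomposition.

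Section 2 collects the facts that we use. Section 3 proves the decomposition theorem, and section 4 draws the consequences for *GSIP*. Examples follow in section 5.

## 2. Preliminaries.

**2.1. The lower level problems.** Let $Q^j(x)$ be the problem of maximizing $g_j(x,\cdot)$ over $Y(x)$. The Mangasarian–Fromovitz constraint qualification (MFCQ) holds at $y\in Y(x)$ if some $\eta\in\mathbb R^m$ satisfies $D_yv_\ell(x,y)\eta<0$ for all $\ell$ with $v_\ell(x,y)=0$.

*Assumption 1.* The mapping $Y$ is locally bounded and has nonempty values on $\mathbb R^n$.

*Assumption 2.* For all $x\in\mathbb R^n$ and $j\in J$, the MFCQ holds at every solution of $Q^j(x)$.

Both assumptions hold in the setting of [23], where the lower level problems are convex and have bounded feasible sets with Slater points.

**LEMMA 2.1** (Gauvin and Dubeau [10]). *Consider a parametric problem with $C^1$ data whose feasible set is nonempty at $\bar x$ and locally bounded around $\bar x$. If the MFCQ holds at all solutions for $\bar x$, then the optimal value function is finite and Lipschitz near $\bar x$.*

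**2.2. Definable functions.** We fix an o-minimal structure on $(\mathbb R,+,\cdot)$ and call its sets and maps *definable* [7, 8]. The reader may substitute "semialgebraic" throughout. Other examples are the structure $\mathbb R_{\rm an}$, which contains the restrictions of analytic functions to compact boxes, and its expansion by the exponential function. Anything described by a first order formula in definable objects is definable. This includes derivatives, suprema, distance functions and convex conjugates.

We call a definable subset of $\mathbb R^n$ *small* if its interior is empty. Small sets have measure zero. Their closures and finite unions are small, and so is the boundary of any definable set. A property holds *generically* if it holds outside a small set. We use four standard facts.

**(F1)** For each finite $r$, a definable map on $\mathbb R^n$ is $C^r$ outside a closed small set $Z$. The complement of $Z$ has finitely many connected components, all definable. After enlarging $Z$, each of finitely many given definable sets either contains or misses each component.

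**(F2)** A definable set-valued map with nonempty values has a definable selection.

**(F3)** A definable function of one variable is monotone and continuous on each of finitely many intervals that partition its domain. In a definable family, the number of intervals is bounded.

**(F4)** A small set is contained in finitely many sets each of which, after an orthogonal change of coordinates, is the graph of a definable Lipschitz function $\mathbb R^{n-1}\to\mathbb R$.

For (F1)–(F3) see [7, 8]. Fact (F4) follows from the decomposition of definable sets into Lipschitz cells [9, 15, 19]. On such a cell of dimension less than $n$, one coordinate is a definable Lipschitz function of the others. A definable $\Lambda$-Lipschitz function $\xi$ on a set $S$ extends to the whole space by the definable formula

$$x\mapsto\inf_{z\in S}\ \big(\xi(z)+\Lambda\|x-z\|\big).\tag{2.1}$$

**2.3. Convex functions and matrices.** Let $\mathcal K_n$ be the cone of definable, convex, globally Lipschitz functions on $\mathbb R^n$, and put $\mathcal D_n=\mathcal K_n-\mathcal K_n$. The vector space $\mathcal D_n$ is closed under finite maxima, because

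$$\max(K_1-K_2,\,K_3-K_4)=\max(K_1+K_4,\,K_3+K_2)-(K_2+K_4).$$

In the terminology of [25], each $\varphi=K_1-K_2\in\mathcal D_n$ has a *control function*: the function $K=K_1+K_2\in\mathcal K_n$ makes both $K+\varphi$ and $K-\varphi$ convex. Generically we then have $-D^2K\preceq D^2\varphi\preceq D^2K$.

**LEMMA 2.2.** *Let $\psi:\mathbb R^n\to\mathbb R$ be continuous. Suppose that for every $x$ there is a convex function on a ball around $x$ that lies below $\psi$ and agrees with $\psi$ at $x$. Then $\psi$ is convex.*

*Proof.* Otherwise, on some segment, $\psi$ minus its affine interpolant has a positive maximum. Let $x$ be the first point of the segment at which this maximum is attained. Then $\psi(x+h)+\psi(x-h)<2\psi(x)$ for small $h\neq0$ along the segment. A convex minorant touching at $x$ would satisfy the same strict inequality, which is impossible. $\square$

We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $\nabla$ for the gradient as a column vector. For a rectangular matrix $A$ we put $|A|=(A^\top A)^{1/2}$, so that $\||A|h\|=\|Ah\|$. The square root is operator monotone [17]:

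$$0\preceq S\preceq T\quad\Longrightarrow\quad S^{1/2}\preceq T^{1/2}.\tag{2.2}$$

In particular, if $S$ is symmetric and $S^2\preceq T$, then $\pm S\preceq|S|\preceq T^{1/2}$.

**3. The decomposition.** We prove the following two statements together by induction on $n$.

> $(D_n)$ Every definable Lipschitz function $\mathbb R^n\to\mathbb R$ belongs to $\mathcal D_n$.
>
> $(A_n)$ For every $q$ and every bounded definable map $a:\mathbb R^n\to\mathbb R^q$ there is a $K\in\mathcal K_n$ with $|Da|\preceq D^2K$ generically.

Both are trivial for $n=0$, so let $n\ge1$. The map $a$ in $(A_n)$ need not be continuous or a gradient. This freedom drives the induction: the restriction of a bounded map to a graph is bounded, however steep the graph may be.

The first lemma deals with the set on which a function is nonsmooth.

**LEMMA 3.1.** *Assume $(D_{n-1})$, and let $\varphi:\mathbb R^n\to\mathbb R$ be definable and Lipschitz.*

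(i) *For every small set $Z$ there is an $F\in\mathcal D_n$ with $F\le\varphi$ on $\mathbb R^n$ and $F=\varphi$ on $Z$.*

(ii) *If $D^2\varphi+D^2K\succeq0$ generically for some $K\in\mathcal K_n$, then $\varphi\in\mathcal D_n$.*

*Proof.* (i) Let $\Lambda$ be a Lipschitz constant of $\varphi$, and cover $Z$ by a nonempty finite family of graphs as in (F4). For such a graph $\{(x',t)\mid t=\xi(x')\}$, written in its own coordinates, consider

$$(x',t)\mapsto\varphi(x',\xi(x'))-\Lambda|t-\xi(x')|.$$

This function lies below $\varphi$ and agrees with it on the graph. It belongs to $\mathcal D_n$, since $\xi$ and $\varphi(\cdot,\xi(\cdot))$ belong to $\mathcal D_{n-1}$ and $\mathcal D_n$ is closed under maxima. Let $F$ be the maximum of these functions.

(ii) Choose a closed small set $Z$ outside of which $\varphi+K$ is $C^2$ with positive semidefinite Hessian. Take $F$ from (i), with control function $K_F$, and put $\psi=\varphi+K+K_F$. Near a point outside $Z$, the function $\psi$ is convex. At a point of $Z$ it is touched from below by the convex function $F+K_F+K$. Lemma 2.2 gives $\psi\in\mathcal K_n$, and hence $\varphi\in\mathcal D_n$. $\square$

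For a matrix $A$ with $n$ columns and a unit vector $e\in\mathbb R^n$, let $N(A,e)$ be the positive semidefinite matrix defined by

$$h^\top N(A,e)\,h=\min_{s\in\mathbb R}\|A(h+se)\|^2 .$$

It measures the part of $A$ that cannot be cancelled by moving in the direction $e$. We next show that this part of a Jacobian is controlled by a convex function of $n-1$ variables.

**LEMMA 3.2.** *Assume $(A_{n-1})$. Let $a:\mathbb R^n\to\mathbb R^q$ be bounded and definable, and let $e$ be a unit vector. Then there is a $K\in\mathcal K_n$ with $N(Da,e)^{1/2}\preceq D^2K$ generically.*

*Proof.* For $n=1$ the matrix vanishes, so let $n\ge2$. Choose orthogonal coordinates $x=(x',t)$ in which $e$ is the last unit vector. The last row and column of $N(Da(x),e)$ vanish. Denote the remaining block by $N(x',t)$. Let $\Omega$ be an open set with small complement on which $a$ is $C^1$, and put

$$\mathcal N(x')=\{N(x',t)\mid (x',t)\in\Omega\}.$$

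This set is generically nonempty.

For a function $\gamma$ of $x'$ write $a_\gamma(x')=a(x',\gamma(x'))$. If $\gamma$ is differentiable at $x'$ and $(x',\gamma(x'))\in\Omega$, then $Da_\gamma\, h'=Da\,(h',D\gamma\,h')$. The definition of $N$ gives

$$N(x',\gamma(x'))\preceq Da_\gamma(x')^\top Da_\gamma(x').\tag{3.1}$$

No bound on $D\gamma$ is needed here.

We claim that $\mathcal N(x')$ is generically bounded. Otherwise it is unbounded for all $x'$ in some open box $B$. By (F2) there is a definable family of functions $\gamma_R$, $R>0$, on $B$ with graphs in $\Omega$ and $\|N(x',\gamma_R(x'))\|\ge R^2$. By (F1) and (3.1), $\|Da_{\gamma_R}\|\ge R$ almost everywhere in $B$.

On the other hand, the components of $a_{\gamma_R}$ are bounded independently of $R$. By (F3), so is their number of monotonicity intervals on lines parallel to the axes. Fubini's theorem shows that the integrals over $B$ of the absolute values of their partial derivatives are bounded independently of $R$. This contradiction proves the claim.

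Now let $\mathcal N(x')$ be nonempty and bounded, and put $r=n(n-1)/2$. As in the construction of an Auerbach basis, choose from $\mathcal N(x')$ a basis of its linear span whose volume is at least half the supremum over all such bases. By Cramer's rule, every member of $\mathcal N(x')$ is a combination of this basis with coefficients in $[-2,2]$. All the matrices are positive semidefinite. Hence, allowing repetitions, there are $t_1,\dots,t_r$ with $(x',t_i)\in\Omega$ and

$$N(x',t)\preceq2\sum_{i=1}^rN(x',t_i)\qquad\text{whenever }(x',t)\in\Omega.\tag{3.2}$$

These conditions are definable. By (F2) we may take $t_i=\gamma_i(x')$ with definable functions $\gamma_i$, which we set to zero at the exceptional $x'$.

The map $\bar a=(a_{\gamma_1},\dots,a_{\gamma_r})$ on $\mathbb R^{n-1}$ is bounded and definable. From (3.1), (3.2) and (2.2) we obtain

$$N(x',t)^{1/2}\preceq\sqrt2\,|D\bar a(x')|$$

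generically in $\mathbb R^n$. Statement $(A_{n-1})$ provides $\bar K\in\mathcal K_{n-1}$ with $|D\bar a|\preceq D^2\bar K$ generically. Take $K(x',t)=\sqrt2\,\bar K(x')$. $\square$

The one remaining direction is handled by a matrix inequality.

**LEMMA 3.3.** *Let $A$ have $n$ columns, and let $H$ be symmetric with $\|Hh\|\le\|Ah\|$ for all $h\in\mathbb R^n$. Suppose that $e^\top He\ge c\|A\|$ for a unit vector $e$ and some $c\in(0,1]$. Then*

$$|A|\preceq\frac2c\,H+\frac{12}{c^2}\,N(A,e)^{1/2}.$$

*Proof.* We may assume $A\ne0$. Put

$$N=N(A,e),\qquad \theta=e^\top He,\qquad b=He/\theta,\qquad P=I-eb^\top,\qquad \kappa=2/c.$$

Then $Pe=0$, $\|b\|\le1/c$ and $\|P\|\le\kappa$. For all $h$,

$$\|APh\|\le\|Ah\|+\|A\|\,\|Hh\|/\theta\le\kappa\|Ah\|.$$

The left-hand side is unchanged when $h$ is replaced by $h+se$. Therefore

$$\|APh\|^2\le\kappa^2\,h^\top Nh.\tag{3.3}$$

The matrices $S=HP=H-\theta bb^\top$ and $T=P^\top|A|P$ are symmetric. They satisfy $\|Sh\|\le\|APh\|$ and $\|Th\|\le\kappa\|APh\|$. By (3.3) and (2.2),

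$$-S\preceq\kappa N^{1/2},\qquad T\preceq\kappa^2N^{1/2}.$$

Finally, $h=(b^\top h)e+Ph$ and $|A|\succeq0$ imply

$$|A|\preceq2\|A\|\,bb^\top+2T\preceq\frac2c(H-S)+2T\preceq\frac2c\,H+3\kappa^2N^{1/2}.\qquad\square$$

Together, the last two lemmas convert an inequality between norms into an inequality between matrices.

**PROPOSITION 3.4.** *Assume $(A_{n-1})$. Let $\varphi:\mathbb R^n\to\mathbb R$ be definable and Lipschitz, and let $a:\mathbb R^n\to\mathbb R^q$ be bounded and definable with $\|Da\|\le\|D^2\varphi\|$ generically. Then there is a $K\in\mathcal K_n$ such that at a generic point $x$ at least one sign $\sigma\in\{-1,1\}$ satisfies*

$$|Da(x)|\preceq8n\,\sigma D^2\varphi(x)+D^2K(x).$$

*Proof.* Let $E$ consist of the coordinate vectors $e_i$ and the vectors $(e_i+e_j)/\sqrt2$, $i<j$. The entries of a symmetric matrix $H$ are bounded in modulus by $2\max_{e\in E}|e^\top He|$. Hence

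$$\max_{e\in E}|e^\top He|\ge\frac{\|H\|}{2n}.$$

The map $\hat a=(a,\nabla\varphi)$ is bounded and definable, where $\nabla\varphi$ is set to zero if it does not exist. At a generic point, $A=D\hat a$ satisfies $\|A\|\le2\|D^2\varphi\|$. Thus there are $e\in E$ and a sign $\sigma$ for which Lemma 3.3 applies with $H=\sigma D^2\varphi$ and $c=1/(4n)$. Moreover, $|Da|\preceq|A|$ by (2.2). Let $K_e$ be given by Lemma 3.2 for $\hat a$ and $e$, and take $K=12c^{-2}\sum_{e\in E}K_e$. $\square$

To use this for an arbitrary bounded map, we need Lipschitz functions whose Hessians are large enough in norm. Integration is not available, because it does not preserve definability. We multiply by a distance function instead. The derivative bounds (3.4) below are a known device from [12, 16], and (3.5) is Glaeser's inequality [11]. We include their short proofs.

**LEMMA 3.5.** *For every bounded definable function $w:\mathbb R^n\to\mathbb R$ there are finitely many definable Lipschitz functions $\psi_i$ with*

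$$\|\nabla w\|\le\sum_i\|D^2\psi_i\|\quad\text{generically}.$$

*Proof.* The letter $C$ denotes constants independent of $x$. Choose a finite set $E$ of unit vectors that contains the coordinate vectors and on which no nonzero homogeneous polynomial of degree at most three vanishes identically. By (F1) there is a nonempty closed small set $Z$ outside of which $w$ is $C^4$, and such that each derivative $\partial_e^rw$ with $e\in E$ and $1\le r\le4$ has constant sign (possibly zero) on each component of the complement. Put $\delta(x)=\operatorname{dist}(x,Z)$.

We first show that, outside $Z$,

$$\|D^rw\|\le C\delta^{-r},\qquad r=0,1,2,3.\tag{3.4}$$

This is clear for $r=0$. Suppose that it holds for $r-1$, and let $e\in E$. For $|s|\le\delta(x)/2$, the function $s\mapsto\partial_e^{r-1}w(x+se)$ is bounded by $C\delta(x)^{1-r}$ and has a monotone derivative. On one half of the interval this derivative has a single sign and at least the modulus that it has at $s=0$. Hence $|\partial_e^rw(x)|\le C\delta(x)^{-r}$. The choice of $E$ gives (3.4).

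Put $p_i=|\partial_iw|$ and $u_i=(\delta p_i)^{1/2}$ for $i=1,\dots,n$. By (3.4), $u_i\le C_0$ for some $C_0>0$. On each component, $p_i$ is either identically zero, or positive and equal to $\pm\partial_iw$. In the second case, Taylor's formula in the direction of $-\nabla p_i$ gives

$$0\le p_i-s\|\nabla p_i\|+Cs^2\delta^{-3},\qquad0<s\le\delta/2.$$

With $s=\delta u_i/(2C_0)$ we obtain

$$\delta^2\|\nabla p_i\|\le Cu_i.\tag{3.5}$$

Since $2u_i\nabla u_i=p_i\nabla\delta+\delta\nabla p_i$, it follows that $\delta\|\nabla u_i\|\le C$ almost everywhere. This also holds on the components where $p_i$ vanishes.

Consequently, every function $z$ in the list

$$1,\quad w,\quad u_1,\dots,u_n,\quad u_1^2,\dots,u_n^2\tag{3.6}$$

is bounded and locally Lipschitz outside $Z$, with $\delta\|\nabla z\|\le C$ almost everywhere. Extend $\delta z$ by zero on $Z$. This definable function is Lipschitz on $\mathbb R^n$. For segments that miss $Z$ this follows from the gradient bound, and for segments that meet $Z$ from $|\delta z|\le C\delta$.

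Let $R$ be the sum of $\|D^2(\delta z)\|$ over the list (3.6). It remains to show that $\|\nabla w\|\le CR$ generically. At a generic point all functions involved are $C^2$, and $\|\nabla\delta\|=1$. For $z$ in (3.6) consider

$$B(z)=D^2(\delta z)-zD^2\delta=\delta D^2z+\nabla z\,\nabla\delta^\top+\nabla\delta\,\nabla z^\top .$$

As the list contains the constant function, $\|B(z)\|\le CR$. The identity

$$B(u_i^2)-2u_iB(u_i)=2\delta\,\nabla u_i\nabla u_i^\top$$

gives $\delta\|\nabla u_i\|^2\le CR$. Since $\delta\,\partial_iw=\pm u_i^2$, we get

$$\|\nabla(\delta\,\partial_iw)\|^2=4p_i\,\delta\|\nabla u_i\|^2\le CR\,\|\nabla w\|.$$

On the other hand,

$$B(w)e_i=\nabla(\delta\,\partial_iw)+(\partial_i\delta)\nabla w .$$

Choose $i$ with $|\partial_i\delta|\ge n^{-1/2}$. Then $\|\nabla w\|\le CR+C(R\|\nabla w\|)^{1/2}$, which implies $\|\nabla w\|\le CR$. Suitable multiples of the functions $\delta z$ serve as the $\psi_i$. $\square$

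We can now carry out the induction.

**THEOREM 3.6.** *The statements $(D_n)$ and $(A_n)$ hold for all $n$. In particular, every definable Lipschitz function on $\mathbb R^n$ is the difference of two definable convex Lipschitz functions.*

*Proof.* Assume $(D_{n-1})$ and $(A_{n-1})$.

To prove $(D_n)$, let $\varphi$ be definable and Lipschitz. Apply Proposition 3.4 with $a=0$, and then (F1). We obtain $K\in\mathcal K_n$ and a closed small set $Z$ such that each component $\Omega$ of $\mathbb R^n\setminus Z$ has a sign $\sigma_\Omega$ with

$$\sigma_\Omega D^2\varphi+D^2K\succeq0\quad\text{on }\Omega.$$

Take $F\in\mathcal D_n$ from Lemma 3.1(i), with control function $K_F$. Let $\varphi_\Omega$ equal $\varphi-F$ on $\Omega$ and zero elsewhere. It is definable, and it is Lipschitz because $\varphi-F$ vanishes on $\partial\Omega\subset Z$. Generically, both inside and outside $\Omega$,

$$D^2(\sigma_\Omega\varphi_\Omega)+D^2(K+K_F)\succeq0 .$$

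Lemma 3.1(ii) gives $\varphi_\Omega\in\mathcal D_n$. There are finitely many components, so $\varphi=F+\sum_\Omega\varphi_\Omega\in\mathcal D_n$.

To prove $(A_n)$, let $a$ be bounded and definable. Lemma 3.5, applied to its components, gives definable Lipschitz functions $\psi_1,\dots,\psi_r$ with $\|Da\|\le\sum_i\|D^2\psi_i\|$ generically. By $(D_n)$ they have control functions $K_i$. The function $\varphi=r\sum_iK_i$ belongs to $\mathcal K_n$ and generically satisfies

$$\|D^2\varphi\|\ge r\max_i\|D^2K_i\|\ge\|Da\|.$$

Take $K$ from Proposition 3.4. Since $D^2\varphi\succeq0$, either sign leads to $|Da|\preceq D^2(8n\varphi+K)$. $\square$

The main result follows by removing the global Lipschitz bound.

**THEOREM 3.7.** *Let $U\subset\mathbb R^n$ be open, convex and definable. A definable function $\varphi:U\to\mathbb R$ is locally Lipschitz if and only if it is the difference of two definable convex functions on $U$.*

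*Proof.* Finite convex functions on $U$ are locally Lipschitz, which gives one implication. For the other, put

$$b(x)=\|x\|+1/\operatorname{dist}(x,\mathbb R^n\setminus U),$$

where the second term is omitted if $U=\mathbb R^n$. This function is definable and convex on $U$, with compact sublevel sets. Write $\operatorname{lip}$ for the local Lipschitz modulus. For large $r$, the definable function

$$\mu(r)=\sup\{\operatorname{lip}\varphi(x)+|\varphi(x)|\operatorname{lip}b(x)\mid b(x)\le r\}$$

is finite and nondecreasing. Put $\rho(r)=1/(r+\mu(r))$.

By (F1), $\rho$ is eventually $C^2$, and the second derivatives of $\rho$ and $\rho^{-2}$ eventually have constant sign. Since $\rho$ is bounded and $\rho(r)^{-2}\ge r^2$, there is an $r_0\ge1$ beyond which $|\rho'|\le1$ and $\rho^{-2}$ is convex and increasing.

Let $\beta=\max(b,r_0)$. Then $\psi=\rho(\beta)^{-2}$ is a positive definable convex function on $U$, and

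$$\operatorname{lip}(\varphi/\psi)\le\rho(\beta)^2\operatorname{lip}\varphi+2\rho(\beta)\,|\varphi|\operatorname{lip}b\le2\rho(\beta)\mu(\beta)\le2 .$$

As $U$ is convex, $\varphi/\psi$ is Lipschitz on $U$. By (2.1) and Theorem 3.6 it equals $K_1-K_2$ with $K_1,K_2\in\mathcal K_n$. After adding a multiple of $1+\|x\|$ to both, we may assume $K_1,K_2\ge0$. Then

$$2\varphi=\big[(K_1+\psi)^2+K_2^2\big]-\big[(K_2+\psi)^2+K_1^2\big],$$

and both brackets are definable and convex. $\square$

**4. Reduction results.** Let Assumptions 1 and 2 hold throughout this section. By Lemma 2.1 the functions $\varphi_j$ are locally Lipschitz.

**THEOREM 4.1** (global reduction). *Let the functions $g_j$ and $v_\ell$ be definable. Then there are definable convex functions $k,k_j:\mathbb R^n\to\mathbb R$, $j\in J$, with the following properties.*

(i) *$\varphi_j=k_j-k$ on $\mathbb R^n$ for all $j\in J$.*

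(ii) *The conjugates $k^*$ and $k_j^*$ are finite, definable and differentiable with Lipschitz gradients. The functions*

$$G_j(x,u,y)=(y-u)^\top x-k_j^*(y)+k^*(u)$$

*are concave in $y$ and satisfy*

$$\varphi_j(x)=\min_{u\in\mathbb R^n}\max_{y\in\mathbb R^n}G_j(x,u,y).$$

*For every $j$ the minimum is attained exactly on $\partial k(x)$.*

(iii) *$M$ is the projection to $x$-space of the feasible set of the standard semi-infinite problem*

$$\min_{x,u}\ f(x)\quad\text{s.t.}\quad G_j(x,u,y)\le0\ \text{ for all }y\in\mathbb R^n,\ j\in J.$$

*Proof.* The $\varphi_j$ are definable. By Theorem 3.7, $\varphi_j=k_j^+-k_j^-$ with definable convex functions $k_j^\pm$. Put

$$k=\tfrac12\|\cdot\|^2+\sum_{j\in J}k_j^-,\qquad k_j=\varphi_j+k.$$

This proves (i). These functions are strongly convex, so their conjugates are finite and have Lipschitz gradients [21, Proposition 12.60]. Biconjugation gives

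$$k_j(x)=\max_y\,\big(y^\top x-k_j^*(y)\big),\qquad-k(x)=\min_u\,\big(k^*(u)-u^\top x\big),$$

and the minimizers in the second formula are the elements of $\partial k(x)$. This proves (ii). Since the minimizers do not depend on $j$, (iii) follows. $\square$

Part (iii) removes both the nonconvexity of the lower level and the dependence of the index set on $x$. It doubles the number of decision variables, whatever the sizes of $m$, $J$ and $L$. The lifting by Wolfe duality in [6] is explicit, but it starts from a convex lower level.

Part (i) shows that each $\varphi_j$ is quasidifferentiable in the sense of [5]:

$$\varphi_j'(x;d)=\max_{y\in\partial k_j(x)}y^\top d-\max_{u\in\partial k(x)}u^\top d.\tag{4.1}$$

First order conditions for *GSIP* based on directional derivatives of $\varphi_j$ were developed in [22]. With (4.1), the usual separation argument of quasidifferential calculus applies. The resulting rule has the same order of quantifiers as the rule for convex lower levels in [23, Theorem 2.5].

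**COROLLARY 4.2.** *In the situation of Theorem 4.1, let $\bar x\in M$ and $J_0=\{j\in J\mid\varphi_j(\bar x)=0\}$. The following conditions are equivalent, and they hold if $\bar x$ is a local minimizer of GSIP.*

(a) *No $d\in\mathbb R^n$ satisfies $Df(\bar x)d<0$ and $\varphi_j'(\bar x;d)<0$ for all $j\in J_0$.*

(b) *For each $u\in\partial k(\bar x)$ there are $y^j\in\partial k_j(\bar x)$ and multipliers $\kappa\ge0$, $\lambda_j\ge0$, $j\in J_0$, not all zero, with*

$$\kappa\nabla f(\bar x)+\sum_{j\in J_0}\lambda_j(y^j-u)=0.$$

*Proof.* A direction as in (a) would give feasible points with smaller objective values arbitrarily near $\bar x$. Hence (a) holds at local minimizers.

The second maximum in (4.1) is the same for all $j$. Thus (a) fails if and only if there are $u\in\partial k(\bar x)$ and a linear form that is negative on the compact convex set

$$\operatorname{conv}\Big(\{\nabla f(\bar x)\}\cup\bigcup_{j\in J_0}\big(\partial k_j(\bar x)-u\big)\Big).$$

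By separation, such a form exists exactly when this set does not contain the origin. $\square$

If the convex parts are not required to be definable, the data may depend on $x$ through an arbitrary $C^2$ map. We use two results of Hartman [13]: compositions of locally DC maps are locally DC, and a locally DC function on an open convex set is DC.

**COROLLARY 4.3.** *Suppose that $g_j(x,y)=\tilde g_j(c(x),y)$ and $v_\ell(x,y)=\tilde v_\ell(c(x),y)$, where $c:\mathbb R^n\to\mathbb R^q$ is $C^2$ and $\tilde g_j,\tilde v_\ell$ are real analytic on $\mathbb R^q\times\mathbb R^m$. Then each $\varphi_j$ is DC on $\mathbb R^n$.*

*Proof.* Fix $\bar x$ and a closed ball $B$ whose interior contains $Y(x)$ for all $x$ near $\bar x$. Put

$$\Phi_j(z)=\max\{\tilde g_j(z,y)\mid y\in B,\ \tilde v_\ell(z,y)\le0,\ \ell\in L\}.$$

At $z=c(\bar x)$ the solutions are those of $Q^j(\bar x)$, and the ball constraint is inactive. By Lemma 2.1, $\Phi_j$ is Lipschitz on an open box around $c(\bar x)$. It is definable there in $\mathbb R_{\rm an}$, and so it is DC by Theorem 3.7. Near $\bar x$ we have $\varphi_j=\Phi_j\circ c$. Hartman's results complete the proof. $\square$

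This covers analytic data, and also lower level problems that are polynomial in $y$ with coefficients of class $C^2$ in $x$.

## 5. Examples.

**5.1. Design centering.** Consider the largest ball inscribed in a closed container $G\ne\mathbb R^n$, as in the first test problem of [23]. For a center $x\in G$, the largest admissible radius is $\operatorname{dist}(x,\mathbb R^n\setminus G)$.

The distance from a closed set is locally DC away from the set, but it need not be DC near the set itself. Sets for which it is DC everywhere are studied in [20]. Theorem 3.6 shows that the distance from every nonempty definable set is a difference of two definable convex Lipschitz functions on all of $\mathbb R^n$. The container may have cusps and reentrant edges, and no constraint qualification is involved.

**5.2. Robust optimization.** Take the uncertain linear expression $g(x,y)=x_1y_1-y_2$ with $x\in\mathbb R^3$, and the state-dependent polygon

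$$Y(x)=\{y\in\mathbb R^2\mid\ -1\le y_1\le1,\ \ \pm(x_2-x_3y_1)\le y_2\le1+x_2^2+x_3^2\}.$$

The lower level problem is linear and satisfies the Slater condition. Its value is

$$\varphi(x)=\max_{|y_1|\le1}\big(x_1y_1-|x_2-x_3y_1|\big).$$

On the open cone $\max(|x_1|,|x_2|)<x_3$ the maximizer is $y_1=x_2/x_3$, so that $\varphi(x)=x_1x_2/x_3$. The second derivatives in the directions $(1,\pm1,0)$ are $\pm2/x_3$. The curvature is therefore unbounded in both signs on every open subset of the cone that has the origin in its closure.

It follows that near the origin $\varphi$ is not a continuous selection of finitely many functions that are convex or concave up to a $C^2$ term. Such behavior thus occurs already within the assumptions of [23]. Theorem 4.1 nevertheless applies and gives semialgebraic convex parts.

**5.3. Smooth data do not suffice.** Let $\chi:\mathbb R\to[0,1]$ be a $C^\infty$ function with support in $(0,1)$ that takes the value $1$. Put $\chi_i(t)=\chi(i(i+1)t-i)$ for $i\ge1$, and

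$$\pi=\sum_{i\ge1}2^{-i}\chi_i,\qquad P=\sum_{i\ge1}2^{1-i}\chi_i(1-\chi_i).$$

The supports of the $\chi_i$ are disjoint. Their derivatives of each order grow polynomially in $i$, so $\pi$ and $P$ are $C^\infty$. For $x\in\mathbb R$ consider

$$\max_y\ -P(y_1)-y_2\quad\text{s.t.}\quad y_1^2\le4,\quad\pm(x-\pi(y_1))\le y_2\le2+x^2 .$$

Assumption 1 holds. At a solution the upper bound on $y_2$ is inactive, and the MFCQ holds with $\eta=(-\varepsilon y_1,1)$ for small $\varepsilon>0$.

Let $S=\{0\}\cup\{2^{-i}\mid i\ge1\}$. Since $\min(t,1-t)\le2t(1-t)$ on $[0,1]$, we have $\operatorname{dist}(\pi(y_1),S)\le P(y_1)$. Moreover, each point of $S$ is the value of $\pi$ at a zero of $P$ in $[-2,2]$. Therefore

$$\varphi(x)=-\min_{|y_1|\le2}\big(P(y_1)+|x-\pi(y_1)|\big)=-\operatorname{dist}(x,S).$$

The derivative of $\varphi$ alternates between $1$ and $-1$ infinitely often near zero. It does not have bounded variation there, so $\varphi$ is not DC.

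**6. Final remarks.** For a semialgebraic function given by a formula with rational coefficients, the decomposition of Theorem 3.7 is computable in principle. One enumerates pairs of formulas with indeterminate coefficients. For each pair, quantifier elimination decides whether some choice of coefficients defines two convex functions with the prescribed difference, and it produces algebraic coefficients if so. The theorem guarantees termination. We have no useful bound on the size of the result, and section 4 should not be read as a numerical method.

Two questions about the setting of [23] are not settled here. First, the constraint functions in Theorem 4.1(iii) have Lipschitz gradients, whereas the interior point method of [23] requires $C^2$ data. Our results therefore make no statement about the convergence of that method. Second, the lower level problem in section 5.3 is nonconvex. We do not know whether lower level convexity and the Slater condition force $\varphi_j$ to be DC for arbitrary $C^\infty$ data.

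#### REFERENCES

[1] A. A. AHMADI AND G. HALL, *DC decomposition of nonconvex polynomials with algebraic techniques*, Math. Program., 169 (2018), pp. 69–94.

[2] M. BAČÁK AND J. M. BORWEIN, *On difference convexity of locally Lipschitz functions*, Optimization, 60 (2011), pp. 961–978.

[3] J. BOLTE, A. DANIILIDIS, AND A. LEWIS, *Tame functions are semismooth*, Math. Program., 117 (2009), pp. 5–19.

[4] L. BOVEROUX, M. CARVALHO, A. LODI, AND Q. LOUVEAUX, *On the Complexity of Linear Programs with Parametric Constraint Matrices*, preprint, arXiv:2610.20422, 2026.

[5] V. F. DEMYANOV AND A. M. RUBINOV, *Quasidifferential Calculus*, Optimization Software, New York, 1986.

[6] M. DIEHL, B. HOUSKA, O. STEIN, AND P. STEUERMANN, *A lifting method for generalized semi-infinite programs based on lower level Wolfe duality*, Comput. Optim. Appl., 54 (2013), pp. 189–210.

[7] L. VAN DEN DRIES, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, UK, 1998.

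[8] L. VAN DEN DRIES AND C. MILLER, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497–540.

[9] A. FISCHER, *O-minimal $\Lambda^m$-regular stratification*, Ann. Pure Appl. Logic, 147 (2007), pp. 101–112.

[10] J. GAUVIN AND F. DUBEAU, *Differential properties of the marginal function in mathematical programming*, Math. Program. Study, 19 (1982), pp. 101–119.

[11] G. GLAESER, *Racine carrée d'une fonction différentiable*, Ann. Inst. Fourier, 13 (1963), pp. 203–210.

[12] M. GROMOV, *Entropy, homology and semialgebraic geometry*, Astérisque, 145–146 (1987), pp. 225–240.

[13] P. HARTMAN, *On functions representable as a difference of convex functions*, Pacific J. Math., 9 (1959), pp. 707–713.

[14] X. JIANG, C. HE, M. HONG, AND S. ZHANG, *On the Nature of Regularity Assumptions in Bilevel Optimization with Constrained Lower-level Problem*, preprint, arXiv:2605.14409, 2026.

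[15] K. KURDYKA AND A. PARUSIŃSKI, *Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture*, Adv. Stud. Pure Math., 43 (2006), pp. 137–177.

[16] K. KURDYKA AND W. PAWŁUCKI, *Subanalytic version of Whitney's extension theorem*, Studia Math., 124 (1997), pp. 269–280.

[17] K. LÖWNER, *Über monotone Matrixfunktionen*, Math. Z., 38 (1934), pp. 177–216.

[18] M. NOUIEHED, J.-S. PANG, AND M. RAZAVIYAYN, *On the pervasiveness of difference-convexity in optimization and statistics*, Math. Program., 174 (2019), pp. 195–222.

[19] W. PAWŁUCKI, *Lipschitz cell decomposition in o-minimal structures. I*, Illinois J. Math., 52 (2008), pp. 1045–1063.

[20] D. POKORNÝ AND L. ZAJÍČEK, *On sets in $\mathbb R^d$ with DC distance function*, J. Math. Anal. Appl., 482 (2020), 123536.

[21] R. T. ROCKAFELLAR AND R. J.-B. WETS, *Variational Analysis*, Springer-Verlag, Berlin, 1998.

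[22] J.-J. RÜCKMANN AND A. SHAPIRO, *First-order optimality conditions in generalized semi-infinite programming*, J. Optim. Theory Appl., 101 (1999), pp. 677–691.

[23] O. STEIN AND G. STILL, *Solving semi-infinite optimization problems with interior point techniques*, SIAM J. Control Optim., 42 (2003), pp. 769–788.

[24] O. STEIN AND A. TEZEL, *The semismooth approach for semi-infinite programming without strict complementarity*, SIAM J. Optim., 20 (2009), pp. 1052–1072.

[25] L. VESELÝ AND L. ZAJÍČEK, *Delta-convex mappings between Banach spaces and applications*, Dissertationes Math., 289 (1989).

[26] J. J. YE, X. YUAN, S. ZENG, AND J. ZHANG, *Difference of convex algorithms for bilevel programs with applications in hyperparameter selection*, Math. Program., 198 (2023), pp. 1583–1616.
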